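# When Can the Depth Bound Be Dropped? A Trichotomy for Determinate Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kietz and Džeroski proved that $k$-discriminative determinate predicate definitions of constant depth and arity are polynomially PAC-learnable. For every fixed finite set $K$ of total functional background predicates, we determine what happens when literals over $K$ are not counted towards the depth and the remaining background knowledge is arbitrary. There are three cases, distinguished by a computable family of finite monoids. In the first, the programs remain PAC-learnable. In the second, they are polynomially predictable but NP-hard to PAC-learn. In the third, predicting them is at least as hard as predicting DNF. The same classification holds for single determinate Horn clauses with any number of discriminative literals.

## 1 Introduction

Background knowledge lets a logic program compute intermediate values before it classifies an example. The basic positive results of inductive logic programming limit these computations to constant depth [10, 18]. In particular, Kietz and Džeroski [18, Theorem 13] proved that nonrecursive function-free determinate definitions are polynomially PAC-learnable if three quantities are constant: the depth $i$, the arity $j$, and the number $k$ of discriminative literals per clause.

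The depth bound cannot simply be removed. Without it the consistency problem is PSPACE-hard [18, Theorem 14], and Cohen [7] showed that prediction is cryptographically hard already at logarithmic depth. These results use specially chosen background knowledge. They do not say which predicates make depth expensive.

We answer this question for total functional predicates over finite domains. Fix a set $K$ of such predicates, called a *toolkit*, and let clauses nest them to any depth. All other background predicates are part of the input and are subject to the usual bound $i$. We associate with $K$ a finite family of *loop monoids* and prove the following classification.

| Loop monoids of $K$ | PAC-learning | Prediction |
|---|---|---|
| all trivial | polynomial | polynomial |
| all $p$-groups for one prime $p$, not all trivial | NP-hard | polynomial |
| any other case | DNF-hard | DNF-hard |

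The theorem of Kietz and Džeroski is the case $K=\emptyset$ of the first row. The second row contains concepts that their language cannot express for any constants $i,j,k$. The third row shows that no further toolkit can be exempted unless DNF is predictable.

Section 2 fixes the learning model, and Section 3 states the main theorem. Sections 4 and 5 prove its positive and negative parts. Section 6 discusses earlier work and the limits of the result.

## 2 Learnability Models

*Background knowledge* $B$ consists of finitely many sorts, predicates with sorted arguments, and ground facts. The sorts are disjoint nonempty finite sets of constants. The unsorted setting is the case of one sort. The target predicate $q$ has arity $n$ and does not occur in $B$. Its well-sorted argument tuples form the set $\Omega$ of *examples*.

A clause has the form $q(X_1,\dots,X_n)\leftarrow L_1,\dots,L_m$. The $X_r$ are distinct variables, and the $L_r$ are well-sorted literals over $B$ whose arguments are variables. A *definition* is a finite set of clauses. It covers an example if one of its clauses does.

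**Definition 1 (Determinate clause)** *A variable of $L_r$ is* old *if it occurs in the head or in an earlier literal, and* new *otherwise. A literal with a new variable is* defining *and must be an atom. The other literals are* discriminative *and may be negated. A clause is* determinate on $E\subseteq\Omega$ *if, for each defining $L_r$, every substitution that maps the head into $E$ and satisfies $L_1,\dots,L_{r-1}$ has exactly one extension satisfying $L_r$.*

**Definition 2 (PAC-learning and prediction)** *Let $B$ have size $n_b$, and let $\mathcal D$ be any distribution on $\Omega$. The target is a member of a language $LH$, has size at most $n_c$, and is determinate on the support of $\mathcal D$.*

*$LH$ is* polynomially predictable *if some algorithm, given $B,\epsilon,\delta,n_c$ and sufficiently many labelled examples drawn from $\mathcal D$, returns with probability at least $1-\delta$ a polynomial-time evaluable hypothesis of error at most $\epsilon$. The required sample size must be polynomial in $n,n_b,n_c,1/\epsilon,1/\delta$. The running time must be polynomial in these and in the actual sample size.*

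*$LH$ is* polynomially PAC-learnable *if, in addition, the hypothesis belongs to $LH$ and is determinate on the sample.*

We use two standard facts [5]. If an algorithm returns a consistent hypothesis from a predetermined family of at most $2^M$ sets, then $(M+\ln(1/\delta))/\epsilon$ examples suffice (the *Occam bound*). If a class shatters $M$ examples, then learning it with small constant $\epsilon,\delta$ requires a number of examples proportional to $M$.

## 3 Relaxing the Depth Restriction

### 3.1 Toolkits

**Definition 3 (Toolkit)** *A* mode *of a predicate divides its argument positions into inputs and outputs so that each well-sorted input tuple matches exactly one fact. A* toolkit *$K$ is fixed background knowledge together with a set of modes. Each output position of a mode defines an* operation *of the inputs. A* $K$-term *is built from variables and these operations.*

From now on $B$ contains the sorts and predicates of $K$ unchanged, together with any further sorts and predicates. We write $j_0$ for the largest arity of a predicate of $K$.

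**Definition 4 ($K$-depth)** *A defining literal is* exempt *if its predicate has a mode in $K$ whose inputs hold old variables and whose outputs hold distinct new variables. Head variables have $K$-depth $0$. If the old variables of a defining literal have maximum $K$-depth $r$ (with $r=0$ if there are none), its new variables have $K$-depth $r$ if the literal is exempt and $r+1$ otherwise.*

We study two languages. In both, the predicates of $B$ have arity at most $j$ and all variables have $K$-depth at most $i$.

- $\mathrm{DEF}(K;i,j,k)$ consists of the definitions with at most $k$ discriminative literals per clause.
- $\mathrm{HORN}(K;i,j)$ consists of the single clauses without negation, with any number of discriminative literals.

The language of [18, Theorem 13] is $\mathrm{DEF}(\emptyset;i,j,k)$.

Call a variable *basic* if it occurs in the head or is introduced by a nonexempt literal. Every other variable is the value of a $K$-term in earlier basic variables whose $K$-depths do not exceed its own.

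### 3.2 Loops

For an operation $f$ and an argument position $r$, let $T(f,r)$ be the set of all unary maps obtained by fixing the other arguments of $f$ to constants. Sets of maps with matching sorts are multiplied by $ST=\{s\circ t\mid s\in S,\ t\in T\}$.

**Definition 5 (Loop monoid)** *A* loop *is a product $S=T(f_1,r_1)\cdots T(f_m,r_m)$, with $m\ge1$, that maps a sort to itself and satisfies $SS=S$. For each idempotent $e\in S$, the monoid $eSe$ is a* loop monoid. *The toolkit is*

- flat *if all its loop monoids are trivial,*
- primary *if it is not flat and there is a prime $p$ such that all its loop monoids are $p$-groups, and*
- wild *otherwise.*

There are finitely many sets of maps between the sorts of $K$. Closing the sets $T(f,r)$ under products therefore finds all loops, so it is decidable which case applies.

**Example 1** If all operations are unary, every loop has one element and $K$ is flat.

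Now take binary words of a fixed length $b$, with addition modulo $2^b$, bitwise exclusive or, and left shift. A loop that does not use the shift consists of permutations preserving congruence modulo every power of two. These permutations form a $2$-group. A loop that uses the shift equals its own $b$-th power, so it consists of constant maps. Since $T(+,1)$ is a nontrivial group, this toolkit is primary.

One clause over this toolkit tests whether the sum of $n-1$ arguments equals the last argument. For large $n$ this is impossible in $\mathrm{DEF}(\emptyset;i,j,k)$, where each clause depends on a bounded number of arguments.

Adding bitwise conjunction makes the toolkit wild, because the loop $T(\wedge,1)$ contains the identity and a constant map. $\diamond$

**Theorem 1 (Trichotomy)** *Let $K$ be a toolkit, and fix $i\ge0$, $k\ge1$ and $j\ge\max(2,j_0)$. Let $LH$ be $\mathrm{DEF}(K;i,j,k)$ or $\mathrm{HORN}(K;i,j)$.*

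*(I) If $K$ is flat, $LH$ is polynomially PAC-learnable.*

*(II) If $K$ is primary, $LH$ is polynomially predictable. If moreover $j$ is large enough in terms of $K$ and $i$, it is not polynomially PAC-learnable unless $RP=NP$.*

*(III) If $K$ is wild and $i\ge2$, $LH$ is not polynomially predictable unless DNF is.*

*The algorithms in (I) and (II) have polynomial sample bounds that do not depend on $n_c$. If $K$ is wild (and $k\ge2$ in the case of $\mathrm{DEF}$), no algorithm has such a bound, for any $i$ and any running time.*

Theorem 1 is the combination of Theorems 2–5 below.

## 4 Positive Results

### 4.1 The Degree of Terms

Fix a prime $p$, and write $[P]\in\{0,1\}$ for the truth value of a statement $P$.

**Definition 6 (Degree)** *Let $F$ map a product of finite sets to a finite set. Its* degree *is the least $d$ such that each $[F=b]$, viewed as a function into $\mathbb F_p$, is a sum of functions that each depend on at most $d$ arguments.*

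A map with $m$ arguments has degree at most $m$.

**Lemma 1** *If $G$ has degree at most $d$ and $F_1,\dots,F_m$ have degree at most $d'$, then $G(F_1,\dots,F_m)$ has degree at most $dd'$.*

**Proof:** A function of $d$ of the $F_r$ is a linear combination of products of $d$ indicators $[F_r=b]$. Expand these products. □

**Lemma 2** *Let $S$ be a loop whose loop monoids are $p$-groups. For every $m$, the map $(s_1,\dots,s_m)\mapsto s_1\cdots s_m$ on $S$ has degree at most $2|S|$. If the loop monoids are trivial, it depends only on $s_1$ and $s_m$.*

**Proof:** Let $I$ be the minimal ideal of the finite semigroup $S$. For an idempotent $e$, the set $eIe\subseteq I$ is a nonempty ideal of the group $eSe$. Hence $e\in I$.

Since $SS=S$, every $s\in S$ is a product of $|S|+1$ elements. Two prefixes of this product are equal, say $u=uv$. Then $u=uv^r$ for all $r$, and some $v^r$ is idempotent. So $u\in I$ and $s\in I$. Thus $S=I$ is simple.

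By the Rees–Suschkewitsch theorem [16], a finite simple semigroup can be represented by triples with multiplication
$$(\alpha,g,\beta)(\alpha',g',\beta')=(\alpha,\ gP_{\beta\alpha'}g',\ \beta').$$
Here the middle entries and the fixed elements $P_{\beta\alpha'}$ lie in a group $G\cong eSe$. If $s_r=(\alpha_r,g_r,\beta_r)$, the product is $(\alpha_1,h_1\cdots h_m,\beta_m)$, where $h_r=g_rP_{\beta_r\alpha_{r+1}}$ for $r<m$ and $h_m=g_m$. This proves the second assertion.

For a finite $p$-group $G$, the ideal $J$ of $\mathbb F_p[G]$ spanned by the elements $g-1$ is nilpotent [19]. Its dimension is $|G|-1$, so $J^{|G|}=0$. Therefore
$$h_1\cdots h_m=\prod_{r=1}^m\bigl(1+(h_r-1)\bigr)$$
is a sum of products of fewer than $|G|$ factors $h_r-1$. Taking the coefficient of $g$ expresses $[h_1\cdots h_m=g]$ as a sum of functions of at most $2(|G|-1)$ of the $s_r$. The tests on $\alpha_1$ and $\beta_m$ add two more. □

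Lemma 2 concerns one path of a term. In a branching term, degrees might still multiply from level to level. The next lemma excludes this by showing that unbounded growth would already occur along a single repeated path.

**Lemma 3** *(a) If all loop monoids of $K$ are $p$-groups, there is a constant $d\ge1$ such that every $K$-term has degree at most $d$.*

*(b) If $K$ is flat, there is a constant $h$ such that every $K$-term is equivalent to a $K$-term with at most $h$ symbols and no additional variables.*

**Proof:** Call a variable *essential* if the value of the term depends on it. Identifying variables increases neither the degree nor the number of essential variables. To bound these quantities, we may therefore consider only terms in which no variable occurs twice.

*Pumping.* Suppose that some variables of such terms are marked, and that each marked term has a *type* from a finite set. We require the type to include the sort and to be invariant under renaming. We also require the type of $f(t_1,\dots,t_r)$ to be determined by $f$ and the types of $t_1,\dots,t_r$. Assume that the terms of some type have unboundedly many marks.

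In such a term, walk down from the root, always entering a child with the most marks. The number of marks falls by a bounded factor at each step and ends at one. If the term has enough marks, two subterms on this path have the same type and different numbers of marks. The term is then $u(c(v))$, where $u$ and $c$ are terms with one hole, $c$ contains a mark, and $c(v)$ has the type of $v$. All terms
$$t_m=u(c^m(v)),$$
with fresh variables in each copy of $c$, have the original type and at least $m$ marks.

Let $T$ be the product of the sets $T(f,r)$ along the path from the root of $c$ to its hole. Every assignment to the variables of $c$ induces a map in $T$. Some power $S$ of $T$ satisfies $SS=S$. Replacing $c$ by the corresponding power, we may assume that all these maps lie in a loop $S$.

Now $t_m$ is a fixed function of the variables of $u$ and $v$ and of a product $s_1\cdots s_m$ in $S$. Each $s_r$ depends only on the variables of the $r$-th copy of $c$. By Lemmas 1 and 2, the degree of $t_m$ is bounded independently of $m$. If $K$ is flat, so is its number of essential variables.

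*Part (a).* Choose a constant $0$ in every sort. A mark on a variable is a constant $a\ne0$ of its sort. For each sort, take the $\mathbb F_p$-vector space with one basis vector $\langle a\rangle$ per constant, and extend the operations multilinearly. Evaluate a marked term by giving an unmarked variable the value $\langle0\rangle$ and a variable marked $a$ the value $\langle a\rangle-\langle0\rangle$. The sort and the resulting vector form its type. The requirements on types are met.

We have $\langle x\rangle=\langle0\rangle+\sum_{a\ne0}[x=a]\,(\langle a\rangle-\langle0\rangle)$. Multilinearity gives
$$\langle t(x)\rangle=\sum_{\mu}\operatorname{vec}(t,\mu)\prod_{X\text{ marked by }\mu}[x_X=\mu(X)],$$
where $\mu$ ranges over all markings of $t$. If degrees are unbounded, then some type with a nonzero vector has terms with unboundedly many marks. Pump this type.

The vector of $t_m$ is the alternating sum of the values $\langle t_m(x)\rangle$ in which each marked variable ranges over $0$ and its mark, and all other variables are $0$. This alternating sum annihilates every function of fewer than $m$ variables. Since the vector is nonzero, $t_m$ has degree at least $m$. This contradicts the bound above.

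*Part (b).* For a variable $X$ of $t$, let
$$\Delta_X=\{(t(x),t(x'))\mid x\text{ and }x'\text{ agree outside }X\}.$$
The type now consists of the sort, the range of $t$, and the set $\{\Delta_X\mid X\text{ marked}\}$. It meets the requirements because the arguments of an operation have disjoint variables. It also determines whether all marked variables are essential.

If terms had unboundedly many essential variables, we could mark them and pump. Then $t_m$ would have at least $m$ essential variables, again a contradiction.

Finally, in an arbitrary term, identify all inessential variables of each sort with one another. The result is an equivalent term in a bounded number of variables. Up to renaming, such terms define finitely many functions. Choose a representative term for each, and let $h$ bound their sizes. □

### 4.2 Predictability over Primary Toolkits

We regard each variable of a clause as a total function on $\Omega$. A head variable is a coordinate. Given the values of its old variables, a defining literal assigns to its new variables its unique solution, or fixed default constants if it does not have exactly one solution.

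**Lemma 4** *(a) A clause that is determinate on $E$ covers $x\in E$ if and only if all its discriminative literals hold of these values.*

*(b) Suppose all loop monoids are $p$-groups and all defining literals have arity at most $j$. Then a variable of $K$-depth at most $i$ has degree at most $d(jd)^i$.*

**Proof:** For (a), proceed along the body. While all earlier literals hold, the next defining literal has exactly one solution. So the first literal to fail, if any, is discriminative, and no default is used before it.

For (b), we show by induction that basic variables of $K$-depth at most $r$ have degree at most $(jd)^r$. This holds for $r=0$. If it holds for $r$, then Lemmas 1 and 3(a) bound the degree of every variable of $K$-depth at most $r$ by $d(jd)^r$. A basic variable of $K$-depth $r+1$ is a function of at most $j$ such variables, so its degree is at most $(jd)^{r+1}$. □

This allows us to use the closure algorithm for subspaces [14]. Put $\Delta=k(jd)^{i+1}$, taking $k=1$ for $\mathrm{HORN}$. The *zero label* is "negative" for $\mathrm{DEF}$ and "positive" for $\mathrm{HORN}$.

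**Algorithm 1**

1. Represent $x\in\Omega$ by the vector $\Phi(x)$ over $\mathbb F_p$ of all products of at most $\Delta$ indicators $[x_r=a]$.
2. Compute the span $V$ of the vectors $\Phi(x)$ of the sample examples with the zero label.
3. Predict the zero label on $x$ exactly when $\Phi(x)\in V$.

**Theorem 2** *If all loop monoids of $K$ are $p$-groups, then $\mathrm{DEF}(K;i,j,k)$ and $\mathrm{HORN}(K;i,j)$ are polynomially predictable, with time and sample bounds independent of $n_c$.*

**Proof:** By Lemmas 1 and 4(b), the truth value of a discriminative literal has degree at most $(jd)^{i+1}$. For a target in $\mathrm{DEF}$, take for each clause the product of these truth values. For a target in $\mathrm{HORN}$, take one minus the truth value of each discriminative literal. All these functions have degree at most $\Delta$, so they are linear functions of $\Phi(x)$.

By Lemma 4(a), an example in the support has the zero label exactly when all these functions vanish. They therefore vanish on $V$, and the hypothesis is consistent with the sample.

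The dimension of $\Phi(x)$ is $M\le(nn_b+1)^\Delta$. Gaussian elimination takes polynomial time, and there are at most $p^{M^2}$ subspaces. The Occam bound completes the proof. □

### 4.3 Learnability over Flat Toolkits

A *block* is a clause body of $K$-depth at most $i$ in which the last literal, and no other, is discriminative. When blocks are concatenated, their non-head variables are renamed apart.

**Lemma 5** *Let $K$ be flat. There is a constant $\lambda=\lambda(K,i,j)$ with the following property. Let a clause $C$ of $K$-depth at most $i$ have $m$ discriminative literals and be determinate on $E$. Then $C$ agrees on $E$ with a clause that is determinate on $E$ and whose body consists of blocks $\Gamma_1,\dots,\Gamma_m$ of length at most $\lambda$. If $C$ has no negation, neither do the blocks.*

**Proof:** Build $\Gamma_r$ backwards from the $r$-th discriminative literal. By Lemma 3(b), each of its arguments is a term of size at most $h$ in basic variables of no greater $K$-depth. Compute these terms by exempt literals. For every basic variable needed that is not in the head, include the literal that introduces it, and treat the old arguments of that literal in the same way. Keep the nonexempt literals in their original order, and place the exempt ones directly before their use.

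Each round lowers the $K$-depth and branches at most $jh$ ways. The length of $\Gamma_r$ is therefore bounded, and no $K$-depth increases.

We check the remaining claims by induction on $r$. Let $x\in E$ satisfy $\Gamma_1,\dots,\Gamma_{r-1}$. Then the part of $C$ before its $r$-th discriminative literal has a unique solution on $x$. Each nonexempt defining literal of $\Gamma_r$ copies a literal from that part and receives the same old values, so it has the same unique solution. Hence $\Gamma_r$ is determinate on $x$, and it holds exactly when the $r$-th discriminative literal does. □

**Theorem 3** *If $K$ is flat, then $\mathrm{DEF}(K;i,j,k)$ and $\mathrm{HORN}(K;i,j)$ are polynomially PAC-learnable, with time and sample bounds independent of $n_c$.*

**Proof:** Up to renaming, the number $M$ of blocks of length at most $\lambda$ is polynomial in $n$ and $n_b$. Each block can be evaluated by exhaustive search in polynomial time.

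For $\mathrm{DEF}$, output all clauses of at most $k$ such blocks that are determinate on the sample and cover no negative example. By Lemma 5, these clauses cover all positive examples.

For $\mathrm{HORN}$, start with the empty body. Append unused blocks without negation as long as this keeps the clause determinate on the sample and true on all positive examples. Let $\Gamma_1,\dots,\Gamma_m$ be the blocks of the target. Once $\Gamma_1,\dots,\Gamma_{r-1}$ are present, $\Gamma_r$ is present or may be appended. So all of them are present at the end, and no negative example is covered.

The possible outputs define at most $2^{(M+1)^k}$ sets in the first case and $2^M$ in the second. The Occam bound applies. □

## 5 Negative Results

The reductions use two constructions.

First, every loop $S=T(f_1,r_1)\cdots T(f_m,r_m)$ has a term $c$ with one hole that induces exactly the maps in $S$. To obtain it, nest $f_1,\dots,f_m$ and put distinct variables in all side positions.

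Second, equality can be tested. If an exempt literal introduces $Z$, then repeating it with $Z$ replaced by an old variable $Z'$ gives a discriminative atom that holds exactly when $Z=Z'$.

**Lemma 6** *Suppose a loop monoid is a group whose order is divisible by the prime $p$. Then there are distinct constants $a_z$ of one sort $A$, and tuples of constants $\alpha_z$, for $z\in\mathbb F_p$, with the following property. For every linear form $\varphi$ on $\mathbb F_p^N$, a sequence of $O(N)$ exempt literals computes $a_{\varphi(x)}$ from variables holding*
$$\operatorname{code}(x)=(a_0,\alpha_{x_1},\dots,\alpha_{x_N}).$$

**Proof:** Let $g$ have order $p$ in the group $eSe$. Since $ge=g\ne e$, there is $a_0$ in the image of $e$ with $g(a_0)\ne a_0$. As $p$ is prime, the constants $a_z=g^z(a_0)$ are distinct. Let $\alpha_z$ be an assignment for which $c$ induces $g^z$, where $g^0=e$.

Write $\varphi(x)=\sum_r\varphi_rx_r$ with $1\le\varphi_r\le p$. Starting from $a_0$, apply $c$ with the variables holding $\alpha_{x_r}$ exactly $\varphi_r$ times, for each $r$. □

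### 5.1 Nonlearnability over Primary Toolkits

**Theorem 4** *Let $K$ be primary and $i\ge0$. For all sufficiently large $j$ and all $k\ge1$, neither $\mathrm{DEF}(K;i,j,k)$ nor $\mathrm{HORN}(K;i,j)$ is polynomially PAC-learnable unless $RP=NP$.*

Our targets will compute linear forms, whereas a hypothesis may use terms of higher degree. We therefore need a problem that is hard across this gap.

**Definition 7 (Label Cover)** *An instance is a bipartite graph with sides $U,V$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labelling $\sigma$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.*

For every $\eta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labelling satisfies less than a fraction $\eta$ of the edges [2, 21].

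A *test* is a pair $(x,W)$ with $x\in\mathbb F_p^N$ and $W\subseteq\mathbb F_p^r$. A map $\psi$ *passes* it if $\psi(x)\in W$.

**Lemma 7** *For every prime $p$ and every $D$ there is a constant $r$ such that, given a list of tests, it is NP-hard to distinguish the following cases.*

- *Yes: some linear map $\mathbb F_p^N\to\mathbb F_p^r$ passes all tests.*
- *No: no map whose coordinates are polynomials of total degree at most $D$ passes all tests.*

**Proof:** Put $m=p^D+1$ and reduce from Label Cover with $\eta=1/m^2$. Index the input coordinates by $U\times\{1,\dots,m\}$ and the output coordinates by $\Sigma\times\{1,\dots,m\}$. Thus $r=m|\Sigma|$. Write $\mathbf 1_y$ for the unit vector with index $y$. There are two kinds of tests.

1. At the point $\mathbf 1_{u,l}$, require a value $\mathbf 1_{a,l}$ with $a\in\Sigma$.
2. Take $v\in V$ and a sequence $u_1,\dots,u_m$ of its neighbours, with repetitions allowed. Define a linear map $\Pi$ into $\mathbb F_p^{\Sigma'}$ by $\Pi\mathbf 1_{a,l}=\mathbf 1_{\pi_{u_lv}(a)}$. At every point of the affine span of $\mathbf 1_{u_1,1},\dots,\mathbf 1_{u_m,m}$, require a value whose image under $\Pi$ is a unit vector.

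Since $m$ is constant, there are polynomially many tests.

**Completeness.** If $\sigma$ satisfies all edges, define a linear map by $\varphi(\mathbf 1_{u,l})=\mathbf 1_{\sigma(u),l}$. It passes the tests of the first kind. On each affine span, $\Pi\varphi$ is constantly $\mathbf 1_{\sigma(v)}$, so it passes the others as well.

**Soundness.** Let $\psi$ have total degree at most $D$ and pass all tests. The first kind defines maps $\sigma_l:U\to\Sigma$ by $\psi(\mathbf 1_{u,l})=\mathbf 1_{\sigma_l(u),l}$.

A nonzero polynomial function of total degree at most $D$ on an affine space over $\mathbb F_p$ is nonzero on at least a fraction $p^{-D}$ of the points. Indeed, choose a monomial of maximum degree in its reduced form. It involves at most $D$ variables and survives every assignment to the other variables.

On an affine span from the second kind of test, the coordinates of $\Pi\psi$ have disjoint supports. So at most $p^D$ of them are nonzero functions. Two of the $m$ spanning points therefore have the same image, that is,
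$$\pi_{u_lv}(\sigma_l(u_l))=\pi_{u_{l'}v}(\sigma_{l'}(u_{l'}))\quad\text{for some }l\ne l'.$$

Choose $v$ with probability proportional to its degree, and choose its $m$ neighbours independently and uniformly. Some fixed pair $l,l'$ satisfies the equation with probability at least $1/m^2$. Label $U$ by $\sigma_l$, and label each $v$ by $\pi_{uv}(\sigma_{l'}(u))$ for a random neighbour $u$. The expected fraction of satisfied edges is at least $1/m^2=\eta$. □

**Proof of Theorem 4:** Apply Lemma 7 with $D=(p-1)d(j_0d)^i$, and let $j\ge\max(j_0,r+1)$. Add two copies of the *trivial test* $(0,\mathbb F_p^r)$ to the given list. With the constants of Lemma 6, define $\nu:A\to\mathbb F_p$ by $\nu(a_z)=z$ and $\nu=0$ elsewhere. We apply $\nu$ to tuples coordinatewise.

Extend $K$ by a new sort of *indices*, which contains one constant for each test. The test $\tau=(x,W)$ gives the example $(\operatorname{code}(x),\tau)$. Let $Y$ be the head variable for the index. Add a predicate $R$ with $r$ arguments of sort $A$ and one index argument. The rest of the construction depends on the language.

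- For $\mathrm{HORN}$, the test examples are positive, and $R(\bar b,\tau)$ holds iff $\nu(\bar b)\in W$. There is one more index $y_0$, for which $R$ never holds. The example $(\operatorname{code}(0),y_0)$ is negative.
- For $\mathrm{DEF}$, the test examples are negative, and $R(\bar b,\tau)$ holds iff $\nu(\bar b)\notin W$. There are further indices $y_0,\dots,y_k$, for which $R$ always holds. The example $(\operatorname{code}(0),y_0)$ is positive. For $1\le l<k$, the example $(\operatorname{code}(0),y_l)$ is negative, and a unary predicate $Q_l$ holds of every index except $y_l$.

Both constructions have polynomial size.

**A linear map gives a consistent hypothesis.** Compute its $r$ coordinates $\bar Z$ by Lemma 6 and append $R(\bar Z,Y)$. For $\mathrm{DEF}$, also append $Q_1(Y),\dots,Q_{k-1}(Y)$. If the map passes all tests, this clause is consistent. It has polynomial size and $K$-depth $0$.

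**A consistent hypothesis gives a polynomial map.** Let the hypothesis be determinate on the examples, and take a clause of it that covers all positive examples.

No defining literal of this clause uses $R$ or a $Q_l$. Otherwise, consider the first such literal. If its index variable is new, it has at least two solutions, given by the two trivial tests or by $y_0$ and $y_k$. If its index variable is old, that variable is $Y$, and the literal uses $R$ with a new variable of sort $A$. It then has at least two solutions on a positive example for which $R$ always holds. Either case contradicts determinacy.

All non-head variables are thus functions of $\operatorname{code}(x)$ alone. By Lemma 4(b), they have degree at most $d(j_0d)^i$. We now use Lemma 4(a).

For $\mathrm{HORN}$, some discriminative literal fails on the negative example and holds on all test examples. The negative example differs from a trivial test example only in its index, so this literal is an unnegated $R(\bar Z,Y)$.

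For $\mathrm{DEF}$, only $Q_l(Y)$ can separate the positive example from the negative example with index $y_l$. Only an unnegated $R(\bar Z,Y)$ can separate it from a trivial test example. These account for all $k$ discriminative literals. As the $Q_l$ hold on all tests, this one $R$-literal rejects every test example.

In both cases the map $x\mapsto\nu(\bar Z(\operatorname{code}(x)))$ passes all tests. Its coordinates are sums of functions of at most $d(j_0d)^i$ coordinates of $x$, so they are polynomials of total degree at most $D$.

Finally, we use the argument of Pitt and Valiant [20]. Run the supposed learner on the uniform distribution over the examples, with $\delta=1/4$ and with $\epsilon$ below the probability of one example. Take $n_c$ to be the polynomial size bound above, and stop the learner at its time bound. Draw a sample that is large enough for the learner and contains every example with probability at least $3/4$.

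Accept if the output belongs to the language, is determinate on all examples, and is consistent. This can be checked literal by literal in polynomial time. Yes-instances are accepted with probability at least $1/2$, and no-instances never are. Hence $RP=NP$. □

### 5.2 Nonpredictability over Wild Toolkits

**Theorem 5** *Let $K$ be wild and $j\ge\max(2,j_0)$.*

*(a) If $\mathrm{DEF}(K;2,j,1)$ or $\mathrm{HORN}(K;2,j)$ is polynomially predictable, so is DNF.*

*(b) If $\mathrm{DEF}(K;0,j,2)$ or $\mathrm{HORN}(K;0,j)$ is polynomially predictable, then DNF formulas with $N$ variables and $s$ terms of width at most $w$ are predictable in time polynomial in $s,N^{\sqrt w},1/\epsilon,1/\delta$.*

*(c) Over one fixed $B$, the languages in (b) shatter sets whose size is not bounded by any polynomial in $n$.*

**Proof:** We encode DNF formulas by definitions with one clause per term. We may assume that $N\ge2$ and that no term is empty.

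Each clause will consist of defining literals that always have a unique solution, followed by a test that one or two variables have prescribed values. Add to $B$ a predicate for the negation of this test. Concatenating the bodies, with this predicate in place of the tests, gives one Horn clause for the complement of the formula. It therefore suffices to treat $\mathrm{DEF}$.

**Case 1: some loop monoid $eSe$ is not a group.** A finite monoid whose only idempotent is its identity is a group. So $eSe$ contains an idempotent $f\ne e$, and $ef=fe=f$. Choose $a$ in the image of $e$ with $f(a)\ne a$.

Encode $x\in\{0,1\}^N$ by $a$ and one tuple for each of the $2N$ Boolean literals. The tuple makes $c$ induce $e$ if the literal is true and $f$ otherwise. For a term, apply $c$ to $a$ once for each of its literals. The result is $a$ exactly when all these literals are true.

Every DNF formula is thus expressed in $\mathrm{DEF}(K;0,j,1)$, with $n=O(N)$ and polynomial size. This gives (a), (b) and (c).

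**Case 2: all loop monoids are groups.** Since $K$ is wild, two distinct primes $p,p'$ each divide the order of some loop monoid. Lemma 6 applies to both. We use primed symbols for $p'$.

*Parts (b) and (c).* We use the representation of Barrington, Beigel and Rudich [3]. Let $P,P'$ be the least powers of $p,p'$ that exceed $\sqrt w$. Let $z\le w$ be the number of false literals in a term. As $PP'>w$, the term is true exactly when both $P$ and $P'$ divide $z$. By Lucas' theorem, $P$ divides $z$ exactly when
$$1-\prod_{t\ge0:\ p^t<P}\left(1-\binom{z}{p^t}^{p-1}\right)=0\quad\text{in }\mathbb F_p .$$
The binomial coefficient is the elementary symmetric polynomial of degree $p^t$ in the negated literals. The left side is therefore a polynomial in $x$ of degree less than $P$. The same holds for $P'$.

Encode $x$ by the values of all multilinear monomials of degree less than $\max(P,P')$, including the constant $1$, once for each prime. Then $n=N^{O(\sqrt w)}$. A term becomes two linear forms and two equality tests, which take $O(n)$ literals. This proves (b).

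For $w=N$, every Boolean function is represented. So $2^N$ examples are shattered while $n=2^{O(\sqrt N\log N)}$. This proves (c).

*Part (a).* Add to $B$ the graphs of all maps between sorts of $K$, which form a fixed set of binary predicates. For any $\theta:\mathbb F_p\to\mathbb F_{p'}$, a variable holding $a_z$ can now be converted into a tuple holding $\alpha'_{\theta(z)}$ at the cost of one unit of $K$-depth. The same is true with the primes exchanged. Encode $x$ by $\operatorname{code}(1,x)$ together with $a'_0$ and $\alpha'_1$.

For $z\in\mathbb F_p^m$ we have the integer identity
$$\sum_{\mu\in\mathbb F_p^m}\bigl([\mu\cdot z=0]-[\mu\cdot z=1]\bigr)=p^m\,[z=0],\tag{$*$}$$
because $\mu\cdot z$ is equidistributed when $z\ne0$.

Consider $m^2$ affine forms in $x$ over $\mathbb F_p$, arranged in groups $z^1,\dots,z^m$ of $m$ forms each. Compute every $\mu\cdot z^l$ at $K$-depth $0$, and convert it to its summand in $(*)$ modulo $p'$. Since $p$ is invertible modulo $p'$, each $y_l=[z^l=0]-1\in\mathbb F_{p'}$ is an affine form in the converted values. So is $\mu'\cdot y$ for each $\mu'\in\mathbb F_{p'}^m$. Compute all these at $K$-depth $1$.

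Convert again and apply $(*)$ to $y$, with the primes exchanged. This computes $1-[y=0]\in\mathbb F_p$ at $K$-depth $2$. One equality test now decides whether all $m^2$ forms vanish. The clause has $O(Nm(pp')^m)$ literals.

For each DNF term, choose the $m^2$ forms as independent uniformly random $\mathbb F_p$-linear combinations of its negated literals. If the term is true, they all vanish. If it is false, they all vanish with probability $p^{-m^2}$. By averaging, for every distribution some fixed choice gives a definition $H\in\mathrm{DEF}(K;2,j,1)$ that differs from the formula with probability at most $s2^{-m^2}$.

Let $M$ be the larger of $N+s+1/\epsilon+1/\delta$ and a sufficiently large constant, and put $m=\lceil\log_2M\rceil$. Then $H$ has size $M^{O(1)}$ and error at most $M^{1-\log_2M}$. The encoding of examples does not depend on $H$.

Run the predictor on encoded examples of the formula, with parameters $\epsilon/2$ and $\delta/2$. It needs $M^{O(1)}$ examples, so with probability at least $1-\delta/2$ all their labels agree with $H$. With probability at least $1-\delta$, its output then has error at most $\epsilon/2+M^{1-\log_2M}\le\epsilon$ with respect to the formula. □

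DNF is not polynomially predictable under several average-case assumptions [9, 24]. For part (b) we can use a theorem of Vardi [24, Theorem 3.1]. Assume that learning with errors (LWE) in dimension $n$ has no $2^{o(n)}$-time distinguisher, with the parameters of [24, Assumption 2.1]. Then Boolean functions of $\log N$ out of $N$ variables are not predictable in time $N^{o(\log N/(\log\log N)^2)}$. Such functions have $w\le\log N$ and $s\le N$, so (b) would predict them in time $N^{O(\sqrt{\log N})}$.

**Corollary 6** *Under this LWE assumption, for each fixed $i\ge0$, $k\ge2$ and $j\ge\max(2,j_0)$, each of $\mathrm{DEF}(K;i,j,k)$ and $\mathrm{HORN}(K;i,j)$ is polynomially predictable if and only if $K$ is flat or primary.*

## 6 Discussion

Theorem 1 replaces the uniform depth bound of [10, 18] by a condition on the background predicates, and shows that this condition is exact under standard assumptions. Cohen's lower bound [7] uses a background of Boolean gates, whereas Theorem 5 covers every wild toolkit. Horváth and Turán [15] obtained positive results without a depth bound for particular kinds of structured background knowledge. Chen and Valeriote [6] classify fixed structures for conjunctive queries with unrestricted existential variables, where determinacy plays no role.

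Ten Cate, Funk, Jung and Lutz [23] observed that hardness of consistency alone does not yield the nonlearnability asserted in [18, Corollary 15], because a consistent clause may be exponentially long. Theorem 4 avoids this problem by providing a short target for every yes-instance.

The closest earlier classifications are algebraic. Dalmau [8] classified the learnability of circuits over Boolean bases, and ten Cate [22] completed the proof for formulas. Gavaldà, Tesson and Thérien [12] studied the learning of expressions and programs over finite monoids. Theorem 1 allows arbitrary operations on any finite number of finite sorts, combined with further background knowledge supplied as input. Its boundary also differs from the Boolean one. Conjunction alone is an easy basis for circuits, but it is a wild toolkit.

Several ingredients are taken from earlier work. Polynomial representations of products in $p$-groups, and the computation of conjunction with two moduli, appear in the work of Barrington, Straubing and Thérien [4]. Degree bounds are known for nilpotent algebras of prime power order with a Mal'cev term [1]. Lemma 3 requires no such term. Loop monoids are relatives of the twin monoids used by Kearnes and Szendrei [17]. Randomized computation of conjunction by modular gates appears in [13]. The decoding step of Lemma 7 follows the weak acceptance condition of Feige's multi-prover system [11].

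Two restrictions remain. First, the toolkit is fixed, and the exponents of our algorithms depend on it. This is necessary unless DNF is predictable, since addition modulo a prime larger than $N$ can count the false literals of a DNF term. Second, exempt modes must be total on their sorts, although all other literals need only be determinate on the examples. We do not know the classification when partial operations, promised to be defined on the examples, are exempted as well.
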